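# A Nested-Interval Proof of Convergence for Gaussian Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Johnson, Malioutov and Willsky on loopy belief propagation in walk-summable Gaussian models. The theorem states that, under parallel updates from zero messages, the means converge to the true means and the variances converge to walk-sums over backtracking self-return walks. We read each message as an affine function and show that it maps an interval around one true mean into an interval around another. One induction on the lengths of these intervals shows that the algorithm is well-posed and that its means converge geometrically. The variance statement is the same result applied to a unit potential on the infinite computation tree.

## 1 Introduction

Loopy belief propagation (LBP) estimates the means and variances of a Gaussian graphical model by passing messages along the edges of its graph. Weiss and Freeman [3] proved convergence for diagonally dominant models. Johnson, Malioutov and Willsky [1, Proposition 2] extended this to all *walk-summable* models and identified the limiting variances. Their full treatment is [2].

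The proof in [1, 2] has several layers. It identifies LBP with exact inference on a finite computation tree and shows that this tree is itself walk-summable. It then expands the tree's marginals over walks and matches those walks with walks in the graph. The means converge by rearrangement of a series, and the variances by a separate monotonicity argument. Later proofs give rates or wider hypotheses. They use the same expansion [4], regroup it along non-backtracking walks [5], or bound the influence of the leaves of the computation tree on its root [6, 7, 8].

We prove the full theorem by one induction on the messages. Around each true mean we place an interval that shrinks by a factor $\lambda<1$ at every iteration. An LBP update solves a scalar equation $x=f(x)$, where $f$ is affine and maps one of these intervals into the next. The slope of $f$ is therefore at most $\lambda$ in magnitude, which makes the update well-posed. The solution lies in the smaller interval, which gives convergence.

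The proof does not use exactness of belief propagation on trees, validity of computation trees, or any decomposition of walks. The means are handled on the original graph. The infinite computation tree enters for the variances because it defines their limit. Shrinking boxes are a classical tool for fixed-point iterations [9, Section 6.2], and geometric convergence of the means is already known [4, 6, 7, 8]. The contribution here is the argument, which to our knowledge is new.

## 2 Preliminaries

Let $\mathcal G=(V,\mathcal E)$ be a finite graph, and let $N(i)$ be the set of neighbors of $i$. The model is $p(x)\propto\exp\{-\frac12x'Jx+h'x\}$, where $J\succ0$ and $J_{i,j}=0$ for distinct non-adjacent $i,j$. Its mean is $\mu=J^{-1}h$.

Rescaling the variables changes the LBP estimates and the true moments in the same way, so as in [1] we take $J_{i,i}=1$. Write $R=I-J=(\rho_{i,j})$ and $\bar R=(|\rho_{i,j}|)$. The model is *walk-summable* if the spectral radius $\varrho(\bar R)$ is less than 1. Absolute values and inequalities of vectors are taken entrywise.

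**Belief Propagation** Each directed edge carries two numbers $\Delta h^{(n)}_{i\to j}$ and $\Delta J^{(n)}_{i\to j}$, both zero at $n=0$. All edges are updated in parallel by

$$\hat h^{(n)}_{i\setminus j}=h_i+\sum_{k\in N(i)\setminus j}\Delta h^{(n)}_{k\to i},\qquad \hat J^{(n)}_{i\setminus j}=1+\sum_{k\in N(i)\setminus j}\Delta J^{(n)}_{k\to i},\tag{1}$$

$$\Delta h^{(n+1)}_{i\to j}=\rho_{i,j}\,\hat h^{(n)}_{i\setminus j}/\hat J^{(n)}_{i\setminus j},\qquad \Delta J^{(n+1)}_{i\to j}=-\rho_{i,j}^2/\hat J^{(n)}_{i\setminus j}.\tag{2}$$

Define $\hat h_i^{(n)}$ and $\hat J_i^{(n)}$ as in (1), but summing over all of $N(i)$. The LBP mean and variance are

$$\hat\mu_i^{(n)}=\hat h_i^{(n)}/\hat J_i^{(n)},\qquad \hat P_i^{(n)}=1/\hat J_i^{(n)}.\tag{3}$$

LBP is *well-posed* if all the denominators in (2) and (3) are positive.

**Backtracking Walks** The weight of a walk is the product of the $\rho_{i,j}$ along its steps. The *walk-sum* $\rho(\mathcal W)$ of a set of walks is the sum of their weights.

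The *computation tree* $T$ of node $i$ has one node for each walk $(w_0,\dots,w_l)$ with $w_0=i$ and $w_{s+1}\ne w_{s-1}$ for $0<s<l$. Its root is $o=(i)$, and each node is joined to its one-step extensions. Let $\pi$ send a node of $T$ to its last entry. Each edge of $T$ takes the weight of its image under $\pi$, and $R_T$ denotes the matrix of these weights. By construction, $\pi$ maps the neighbors of $u$ bijectively onto the neighbors of $\pi(u)$.

The set $\mathcal B_i$ of *backtracking self-return walks* at $i$ consists of the images under $\pi$ of the walks from $o$ to $o$ in $T$. A walk from $o$ is determined, step by step, by its image. Hence, provided $\sum_l(\bar R_T^l)_{o,o}$ is finite, the walk-sum over $\mathcal B_i$ converges absolutely and

$$\rho(\mathcal B_i)=\sum_{l\ge0}(R_T^l)_{o,o}.\tag{4}$$

## 3 Nested Intervals for Walk-Summable Models

Equations (1)–(3) make sense on any weighted graph with finite degrees. In this section and the next we allow such a graph to be infinite, so that the results also apply to $T$. The only assumption is that there are a number $0<\lambda<1$ and a vector $v$ with positive entries such that

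$$\bar Rv\le\lambda v\qquad\text{and}\qquad|h|\le v.\tag{5}$$

The first inequality is scaled diagonal dominance [6].

A finite walk-summable model satisfies (5). Choose any $\lambda$ with $\varrho(\bar R)<\lambda<1$, and set

$$v=\sum_{l\ge0}(\bar R/\lambda)^l(\mathbf 1+|h|).\tag{6}$$

Then $v\ge\mathbf 1+|h|$ and $\bar Rv=\lambda(v-\mathbf 1-|h|)\le\lambda v$.

Under (5) we have $\bar R^l|h|\le\lambda^lv$. So the series $\mu=\sum_{l\ge0}R^lh$ converges absolutely at each node, with $\mu=h+R\mu$ and $|\mu|\le v/(1-\lambda)$. In a finite model this $\mu$ is the true mean. Define the intervals

$$X_i^{(n)}=\Big\{x\in\mathbb R:\ |x-\mu_i|\le\frac{\lambda^n v_i}{1-\lambda}\Big\}.\tag{7}$$

Then $0\in X_i^{(0)}$, and $X_i^{(n+1)}$ is a subinterval of $X_i^{(n)}$ that is $\lambda$ times as long. Moreover,

$$x_k\in X_k^{(n)}\ \text{ for all }k\in N(i)\quad\Longrightarrow\quad h_i+\sum_{k\in N(i)}\rho_{i,k}x_k\in X_i^{(n+1)}.\tag{8}$$

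Indeed, the last expression differs from $\mu_i$ by $\sum_k\rho_{i,k}(x_k-\mu_k)$, and $\sum_k|\rho_{i,k}|v_k\le\lambda v_i$.

## 4 Recursive Interval Bounds on Messages

We combine the two numbers on a directed edge into one affine function, the *response* of $i$ to $j$:

$$m^{(0)}_{i\to j}(t)=0,\qquad m^{(n+1)}_{i\to j}(t)=\frac{\hat h^{(n)}_{i\setminus j}+\rho_{i,j}t}{\hat J^{(n)}_{i\setminus j}}.\tag{9}$$

It is LBP's estimate of the mean of $x_i$ given $x_j=t$. By (2) and the zero initialization,

$$\rho_{i,j}\,m^{(n)}_{i\to j}(t)=\Delta h^{(n)}_{i\to j}-\Delta J^{(n)}_{i\to j}\,t.\tag{10}$$

**Proposition 1 (Interval bounds for LBP)** *On a graph with finite degrees, suppose that (5) holds. Then every denominator in (2) and (3) is at least $1-\lambda$, and $\hat\mu_i^{(n)}\in X_i^{(n+1)}$ for all $i$ and $n$.*

*Proof.* We show by induction that the messages at step $n$ are defined and that

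$$m^{(n)}_{k\to i}\ \text{ maps }\ X_i^{(n)}\ \text{ into }\ X_k^{(n)}\quad\text{for every directed edge }k\to i.\tag{11}$$

This holds at $n=0$ because $0\in X_k^{(0)}$. Assume it at step $n$. Fix a directed edge $i\to j$ and a point $t\in X_j^{(n)}$, and let

$$f(x)=h_i+\rho_{i,j}t+\sum_{k\in N(i)\setminus j}\rho_{i,k}\,m^{(n)}_{k\to i}(x)=\hat h^{(n)}_{i\setminus j}+\rho_{i,j}t+\big(1-\hat J^{(n)}_{i\setminus j}\big)x.$$

The second equality follows from (10) and (1). By (11) and (8), $f$ maps $X_i^{(n)}$ into its subinterval $X_i^{(n+1)}$.

Comparing lengths gives $|1-\hat J^{(n)}_{i\setminus j}|\le\lambda$. Thus $\hat J^{(n)}_{i\setminus j}\ge1-\lambda$, and the next message is defined.

By the intermediate value theorem, $f$ has a fixed point in $X_i^{(n)}$. Being a value of $f$, this point lies in $X_i^{(n+1)}$. By (9), it equals $m^{(n+1)}_{i\to j}(t)$. Since $t$ was arbitrary in $X_j^{(n)}\supset X_j^{(n+1)}$, this proves (11) at step $n+1$.

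Finally, apply the same reasoning to

$$g(x)=h_i+\sum_{k\in N(i)}\rho_{i,k}\,m^{(n)}_{k\to i}(x)=\hat h_i^{(n)}+\big(1-\hat J_i^{(n)}\big)x,$$

which also maps $X_i^{(n)}$ into $X_i^{(n+1)}$. We obtain $\hat J_i^{(n)}\ge1-\lambda$, and the fixed point $\hat\mu_i^{(n)}$ of $g$ lies in $X_i^{(n+1)}$. $\diamond$

*Example 1.* Take a cycle with all edge weights equal to $\rho\in(0,\frac12)$, and let $h=\mathbf 1$. Condition (5) holds with $v=\mathbf 1$ and $\lambda=2\rho$, and every node has mean $a=1/(1-2\rho)$. The first two intervals are $[0,2a]$ and $[1,2a-1]$. The response $m^{(1)}(t)=1+\rho t$ maps the first onto $[1,a]$, which lies inside the second.

## 5 Convergence of Loopy Belief Propagation

Proposition 1 concerns means. It also covers variances, because an LBP variance on $\mathcal G$ is an LBP mean on $T$. We use this first for walk-summable models and then under a weaker condition on $T$ alone.

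### 5.1 Walk-summable models

Fix $i$ and run LBP on its computation tree $T$, with the potential vector $\delta$ that is 1 at the root and 0 elsewhere. Whenever this run is well-posed, two facts follow by induction on $n$.

First, each edge of $T$ carries the same $\Delta J^{(n)}$ as its image in $\mathcal G$. This is because the $\Delta J$ recursion does not involve the potentials, and $\pi$ preserves neighborhoods and weights.

Second, every $\Delta h^{(n)}$ directed toward the root is zero. Its sender has potential zero, and its other inputs are earlier messages directed toward the root.

At the root we therefore have $\hat h_o^{(n)}=1$ and $\hat J_o^{(n)}=\hat J_i^{(n)}$, that is,

$$\hat\mu_o^{(n)}\ \text{ on }T\quad=\quad\hat P_i^{(n)}\ \text{ on }\mathcal G.\tag{12}$$

We can now prove the main result of [1].

**Proposition 2 (Walk-summability implies LBP convergence)** *In a finite walk-summable model, the iteration (1)–(3) is well-posed. At every node $i$, the LBP mean converges to the true mean $\mu_i$, and the LBP variance converges to the backtracking walk-sum $\rho(\mathcal B_i)$. More precisely, for any $\lambda$ with $\varrho(\bar R)<\lambda<1$ and with $v$ as in (6),*

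$$\big|\hat\mu_i^{(n)}-\mu_i\big|\le\frac{\lambda^{n+1}v_i}{1-\lambda}\qquad\text{and}\qquad\big|\hat P_i^{(n)}-\rho(\mathcal B_i)\big|\le\frac{\lambda^{n+1}v_i}{1-\lambda}.$$

*Proof.* Proposition 1 on $\mathcal G$ gives well-posedness and the first bound.

On $T$, the vector with entries $v_{\pi(u)}$ satisfies (5) for the potential $\delta$, since $\pi$ preserves neighborhoods and weights and $v\ge\mathbf 1$. By Section 3, the series $\sum_l\bar R_T^l\delta$ converges. So by (4), the interval $X_o^{(n+1)}$ is centered at $\sum_l(R_T^l\delta)_o=\rho(\mathcal B_i)$. Proposition 1 on $T$ and (12) now give the second bound. $\diamond$

The messages converge as well. The update of $\Delta J$ preserves order while its denominators are positive, and $\Delta J^{(1)}\le0=\Delta J^{(0)}$. So each sequence $\Delta J^{(n)}_{k\to i}$ is non-increasing, and it is bounded below by $-\rho_{i,k}^2/(1-\lambda)$. By (11), $m^{(n)}_{k\to i}(\mu_i)\to\mu_k$. Setting $t=\mu_i$ in (10) then shows that $\Delta h^{(n)}_{k\to i}$ converges.

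The closest earlier arguments are [7] and [8]. Zhang and Fu [7, Theorem 1] introduce the responses (9), as minimizers in the min-sum algorithm, and bound their slopes by induction. They then prove convergence by perturbing the leaves of the computation tree, following [6]. Zhang, Cai and Fu [8] bound the denominators by one induction. They carry a rescaled error from the leaves of that tree to its root by a second induction, which also yields finer rates than ours. The invariant (11) controls slope and error together, so a single induction on the graph suffices.

The device behind (12), reading a covariance as a mean under a unit potential, is standard. The description of the limiting variance as a diagonal Green function of $T$ is implicit in [1, 2] and explicit in [10].

### 5.2 Beyond walk-summability

The variance argument needs (5) only on $T$. This lets us also recover the sufficient condition of [1, Proposition 3(i)]. Let $R_n$ be the restriction of $R_T$ to the nodes of depth at most $n$. By eigenvalue interlacing, $\varrho(R_n)$ is non-decreasing. Call its limit $\varrho_\infty$.

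**Proposition 3 (Variances under a tree condition)** *Let $\mathcal G$ be finite and connected with non-zero edge weights, and suppose that the computation tree of node $i$ has $\varrho_\infty<1$. Then LBP is well-posed and $\hat P_i^{(n)}\to\rho(\mathcal B_i)$.*

*Proof.* On a tree, conjugation by a diagonal matrix of signs turns $R_l$ into $\bar R_l$, so $\varrho(\bar R_l)\le\varrho_\infty$. A walk of length $l$ from $o$ stays within depth $l$, and $\bar R_l$ is symmetric. Hence every entry of $\bar R_T^l\delta$ is at most $\varrho_\infty^l$.

Choose $\lambda$ with $\varrho_\infty<\lambda<1$. The vector $v=\sum_l(\bar R_T/\lambda)^l\delta$ then has finite entries, and they are positive because the edge weights are non-zero. It satisfies $v\ge\delta$ and $\bar R_Tv=\lambda(v-\delta)\le\lambda v$.

Proposition 1 therefore applies on $T$, and (4) and (12) give the limit. Since $\mathcal G$ is connected, each of its nodes and edges has a copy in $T$. So the denominators on $\mathcal G$ are positive too. $\diamond$

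Proposition 3 makes no claim about the means, which can diverge under its hypothesis [1, Section 5.2].

## 6 Conclusion

In a walk-summable model, the Jacobi map $x\mapsto h+Rx$ sends each box in a shrinking sequence into the next. The LBP responses respect the same boxes, because each is the fixed point of one coordinate of that map with earlier responses substituted in. Applied on the graph, this observation gives the means. Applied on the computation tree, it gives the variances.
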